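# Limited Memory Bundle Methods with a Linear Rate for Every Convex Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Bundle methods for regularized risk minimization trade memory against speed. Do and Artières (2012) proved that a constant number of stored cutting planes suffices to minimize a convex $G$-Lipschitz risk with regularization parameter $\lambda$ to accuracy $\varepsilon$ in $O(G^2/\lambda\varepsilon)$ iterations. We show that the same memory suffices for linear convergence, with no smoothness or polyhedral structure. In dimension $D$, with $L=\log_2(G^2/\lambda\varepsilon)$, our deterministic method makes $2^{O(D)}L$ oracle calls and stores $O(D)$ numbers of $O(L+\log D)$ bits each. The best polylogarithmic bound we know of with this memory is $(CL)^D$, due to Blanchard, Zhang and Jaillet (2023). We lower the exponent of $L$ from $D$ to its optimal value, one. A variant with room for $M$ cutting planes makes $5^{D/M}\mathrm{poly}(D)\,L$ calls with $O(MDL)+\mathrm{poly}(D)$ bits. Both methods are preconditioned by a bundle of $D$ cutting planes that is regenerated on demand instead of being stored.

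**Keywords:** convex optimization, non-smooth, cutting plane, bundle method, limited memory, linear convergence

## 1. Introduction

Training a support vector machine, a structured predictor or a conditional random field amounts to solving

$$\min_{w\in\mathbb R^D} f(w),\qquad f(w)=\frac\lambda2|w|^2+R(w),\tag{1}$$

where $|\cdot|$ is the Euclidean norm and the risk $R$ is convex, $G$-Lipschitz and often non-smooth. The risk is accessed through an oracle that returns its value and a subgradient, that is, a cutting plane. Each plane takes as much room as the model itself, so it matters how many planes a solver must keep.

The main convergence theorem of Do and Artières (2012, Theorem 1) states that a constant number of planes is enough for the rate $O(G^2/\lambda\varepsilon)$. Throughout, let

$$L=\max\{1,\lceil\log_2(G^2/\lambda\varepsilon)\rceil\},$$

so that this rate reads $O(2^L)$. Ellipsoid-type methods need a number of calls linear in $L$, but they store a $D\times D$ matrix. We ask whether a linear rate is possible, for every convex risk, with a constant number of vectors.

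The answer is yes. Since one real number could encode a whole matrix, we prove this in finite precision and count memory in bits. Table 1 compares our bounds with earlier ones.

| Method | Oracle calls | Memory |
|---|---|---|
| Do and Artières (2012) | $O(2^L)$ | $O(D)$ numbers |
| Blanchard et al. (2023), $p=D$ | $O((CL)^D)$ | $O(DL)$ bits |
| **Theorem 1** | $O(C^D L)$ | $O(DL)$ bits |
| Blanchard et al. (2023), $1\le p\le D$ | $O((CDL/p)^p)$ | $O(D^2L/p)$ bits |
| **Theorem 2**, $M=\lceil D/p\rceil$ | $5^p\,\mathrm{poly}(D)\,L$ | $O(D^2L/p)+\mathrm{poly}(D)$ bits |

*Table 1: Bounds for Problem (1) when $L\ge\log_2 D$. Here $C$ denotes absolute constants.*

The improvement concerns high accuracy. The constant in Theorem 1 is exponential in $D$, so the theorem beats $O(2^L)$ once $L$ exceeds a constant multiple of $D$. Running whichever method has the smaller bound gives

$$O\Big(\min\Big\{\frac{G^2}{\lambda\varepsilon},\ C^D\log\frac{G^2}{\lambda\varepsilon}\Big\}\Big)$$

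calls with $O(D)$ stored numbers, for $\varepsilon\le G^2/2\lambda$. Our method needs to know $G$, and it needs the oracle to repeat its answer when a point is queried twice. The contribution is theoretical, and we report no experiments.

Section 2 reviews earlier work. Section 3 describes the method, and Section 4 analyzes it and its variant.

## 2. Background on Cutting Planes and Memory

We recall what is known with few planes, with many planes, and in between.

### 2.1 Bundle Methods with Aggregation

The convex regularized bundle method replaces $R$ in (1) by the maximum of the planes seen so far and needs $O(G^2/\lambda\varepsilon)$ iterations (Teo et al., 2010). Building on the aggregation technique of Kiwiel (1983), Do and Artières (2012) obtained the same rate with one aggregated plane and a working set of fixed size. The order $1/\varepsilon$ is tight for cutting plane methods of this kind when the dimension may grow with $1/\varepsilon$ (Zhang et al., 2010).

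Faster rates are known under structural assumptions. Lin and Zhang (2026) prove linear convergence for piecewise smooth objectives when the bundle holds as many planes as there are pieces. Davis and Jiang (2022) obtain a local, nearly linear rate for objectives with a smooth substructure. On the dual side, Garber and Meshi (2016) obtain a linear rate in linear memory over a structured class of polytopes.

### 2.2 Memory-Constrained Cutting Plane Methods

For general convex functions, the ellipsoid method (see Grötschel et al., 1988) and the method of Vaidya (1996) converge linearly with order $D^2$ stored numbers. Woodworth and Srebro (2019) asked how oracle complexity depends on memory. Marsden et al. (2022) showed that nearly linear memory forces a number of calls superlinear in $D$.

The closest work to ours is that of Blanchard et al. (2023). They split the coordinates into $p$ blocks, nest one cutting plane method per block, and recompute subgradients to avoid storing them. Each level of the nesting solves an optimization problem to high accuracy, which produces the factor $L^p$.

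### 2.3 Conclusion

We borrow from Blanchard et al. the idea of recursing over blocks of coordinates with recomputation. Our recursion, however, solves only linear equations. Each level therefore makes five recursive calls whatever the accuracy, and all optimization takes place outside the recursion.

Several other ingredients are classical:

- The local norm we use is that of a Macbeath region (Macbeath, 1952).
- Our basis is built by a form of Gaussian elimination with pivoting.
- The determinant exchange in Lemma 5 is the one used for barycentric spanners (Awerbuch and Kleinberg, 2008).
- Computing in an occupied register and then restoring it is the idea behind catalytic computation (Ben-Or and Cleve, 1992; Buhrman et al., 2014).

## 3. Implicit Bundle Method

We fix notations, sketch the algorithm, and then detail its components.

### 3.1 Notations

Replacing $R(w)$ by $(\lambda/G^2)(R(Gw/\lambda)-R(0))$, we assume $\lambda=G=1$ and $R(0)=0$. It then suffices to reach accuracy $2^{-L}$. Memory is counted for this normalized problem. Its minimizer $w^*$ and its minimum $f^*$ satisfy $|w^*|\le1$ and $f^*\ge-1/2$. Set

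$$\rho=2^{-6L-12},\quad W=128^D/\rho,\quad \sigma=W^{-4},\quad \eta=W^{-3},\quad \Gamma=4D\cdot20^D,$$

and let $\delta$ be the power of two in $(\frac1{16D},\frac1{8D}]$. Note that $\log W=O(L+D)$.

A *grid vector* has entries in $\sigma\mathbb Z$, and $\operatorname{trunc}$ rounds each entry toward zero to this grid. The algorithm reads only $\tilde f(w)$, the value $f(w)$ rounded up to the grid, and $\tilde g(w)$, the truncated subgradient of $f$. By convexity,

$$f(w')\ge\tilde f(w)+\langle\tilde g(w),w'-w\rangle-\eta\qquad\text{whenever }|w'-w|_1\le W-1.\tag{2}$$

The *state* of the algorithm is a point $x$ and a level $\ell$. It is *regular* if $\ell\le2$ and $f(x)\le\ell-8\rho$. The state defines the symmetric convex set

$$\Omega=\{z:\ f(x+z)\le\ell,\ f(x-z)\le\ell\}.$$

We write $\|\cdot\|$ for the norm with unit ball $\Omega$.

### 3.2 Sketch of Algorithm

Each round builds a *frame*, an invertible matrix $U$ whose columns lie in $\Omega$ and describe it up to a factor $2^{O(D)}$. In the coordinates $t$ given by $w=x+Ut$, conditioning no longer depends on $\varepsilon$. A routine Search then looks for low values of $f$ in the boxes

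$$H_0=\{t:|t|_\infty\le2\Gamma\},\qquad H_j^\pm=\{t\in H_0:\pm t_j\ge\Gamma/4\},\quad j=1,\dots,D.$$

If the level set reaches one of the distant boxes $H_j^\pm$, moving toward that box enlarges $\Omega$. Otherwise the minimizer is nearby, and the level can be lowered.

**Algorithm 1** (implicit bundle method). Start with $x=0$ and $\ell=2$, and repeat the following round.

1. Build the frame $U$ of the state $(x,\ell)$.
2. *Centering step.* If Search returns a point $z$ with $\tilde f(z)\le\ell$ for some box $H_j^\pm$, set $x\leftarrow(x+z)/2$ and end the round.
3. *Descent step.* Otherwise let $z=\mathrm{Search}(H_0)$ and $gap=\ell-\tilde f(z)$. If $gap\le2^{-L}$, return $z$. If not, set $x\leftarrow(x+z)/2$ and $\ell\leftarrow(\ell+\tilde f(z))/2$.

### 3.3 Building the Frame

**Testing a vector.** Call $u$ *short* if $\tilde f(x+u)\le\ell$ and $\tilde f(x-u)\le\ell$, and *long* otherwise. The *cut* of a long vector is $\tilde g(x+u)$ if $\tilde f(x+u)>\ell$, and $-\tilde g(x-u)$ otherwise. A test costs at most two oracle calls.

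**Blocks.** Fix a block size $1\le M\le D$. For $i\ge1$, let $i^-$ be the largest multiple of $M$ smaller than $i$. Indices with the same $i^-$ form a block. Theorem 1 uses only $M=1$, where $i^-=i-1$.

The construction has $D$ steps, and each selects one coordinate as a pivot. We relabel coordinates so that step $i$ selects coordinate $i$. A grid vector $y$ is *$i$-admissible* if its first $i$ entries vanish and $|y|_1\ge1$. Step $i$ produces a cut $g_i$ and a map $S_i$ on $i$-admissible vectors. This map fills in the first $i$ entries so that the result is nearly orthogonal to $g_1,\dots,g_i$. We start with $S_0y=y$.

**Step $i$.** Say that a power of two $r$ *passes* if $rS_{i-1}e_j$ is short for every coordinate $j$ not yet selected. Start from the value of $r_i$ in the previous round, or from $1$ in the first round. Halve $r$ until it passes, then double it as long as $2r$ passes. Call the result $r_i$.

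Select as pivot the first $j$ for which $2r_iS_{i-1}e_j$ is long, and relabel it $i$. With $k=i^-$, define

$$v_i=S_{i-1}e_i,\qquad g_i=\text{the cut of }2r_iv_i,\qquad \gamma_i(z)=\frac{\langle g_i,z\rangle}{\langle g_i,v_i\rangle}.$$

Let $y_i$ be $v_i$ with its first $k$ entries erased. Finally, define a linear form $\xi_i$ and the map $S_i$ by

$$\xi_i(z)=\gamma_i\Big(z-\sum_{k<m<i}\xi_m(z)\,v_m\Big),\tag{3}$$

$$S_iy=S_ky',\qquad y'=\operatorname{trunc}\Big(y-\sum_{k<m\le i}\xi_m(S_ky)\,y_m\Big).\tag{4}$$

By induction, $S_i$ changes only the first $i$ entries of its argument. Hence $y_i$ is supported on $k+1,\dots,i$, its $i$-th entry is $1$, and $v_i=S_ky_i$. The frame is the triangular matrix

$$U=[r_1v_1,\dots,r_Dv_D].$$

### 3.4 Aggregated Cutting Planes as Workspace

We store neither the $v_i$ nor the $g_i$. The *record* of the frame consists of the pivot order, the scales $r_i$, the at most $M$ nonzero entries of each $y_i$, and the products $\langle g_i,v_m\rangle$ for $i^-<m\le i$. These are $O(MD)$ numbers.

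To evaluate (4) we need the products $\langle g_m,S_ky\rangle$. Both factors come from recursive calls, and holding one while computing the other would cost a full vector per level. Instead, all levels share $M$ accumulators $A_1,\dots,A_M\in\mathbb R^D$, initially zero. A cut is added to an accumulator, and is later removed by asking the oracle for it again.

**Algorithm 2** ($\mathrm{Eval}(i,Y)$, for a list $Y$ of at most $M$ vectors that are $i$-admissible). If $i=0$, write $Y$ to a global output array. Otherwise let $k=i^-$, let $m$ range over $k+1,\dots,i$, and let $y$ range over $Y$.

1. Call $\mathrm{Eval}(k,Y)$, and save $\alpha_{m,y}=\langle A_{m-k},S_ky\rangle$.
2. Call $\mathrm{Eval}(k,(y_m)_m)$, which outputs the $v_m$. Test each $2r_mv_m$ to recover $g_m$, and add $g_m$ to $A_{m-k}$.
3. Call $\mathrm{Eval}(k,Y)$, and save $\beta_{m,y}=\langle A_{m-k},S_ky\rangle$.
4. Repeat line 2, this time subtracting $g_m$.
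5. Using $\langle g_m,S_ky\rangle=\beta_{m,y}-\alpha_{m,y}$ and the record, compute the list $Y'$ of vectors $y'$ in (4). Call $\mathrm{Eval}(k,Y')$.

**Proposition 1** *Suppose that the first $i$ steps of the construction are defined and that the oracle repeats its answers. Then $\mathrm{Eval}(i,Y)$ outputs $(S_iy)_{y\in Y}$ and restores the accumulators, whatever they contained. It makes at most $M5^{\lceil D/M\rceil}$ oracle calls and stores $O(MD)$ numbers.*

**Proof** We use induction on $i$. The recursive calls restore the accumulators, and their outputs do not depend on the accumulators. Lines 2 and 4 therefore query the same points as the construction did, and recover the same $g_m$. Additions of grid vectors are exact. So $A_{m-k}$ differs by exactly $g_m$ between lines 1 and 3, and it is restored in line 4. Line 5 then implements (4).

Each call makes five recursive calls and at most $4M$ oracle calls of its own. The depth is at most $\lceil D/M\rceil$, which gives the count.

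Arguments need not be copied. In lines 1, 3 and 5, the argument of the recursive call agrees with $Y$ outside the coordinates $k+1,\dots,i$. In lines 2 and 4 it vanishes outside these coordinates. An active call thus stores only its line number, $\alpha$, $\beta$, and at most $M^2$ entries of the argument it passes down. When $i=0$, the argument is assembled by reading these entries up the stack. The reading stops at the first call that is in line 2 or 4, or else at the original argument. The stack holds $O(M^2\lceil D/M\rceil)=O(MD)$ numbers, as do the global arrays. ■

We refer to one top-level call of Algorithm 2 as an *evaluation*. By generating the $v_i$ one at a time, we compute $Ut$ or $U^\top g$ exactly with $D$ evaluations and $O(1)$ extra vectors.

### 3.5 Search and Its Variants

A *search rule* proposes points $t^1,\dots,t^n$ and receives after each one a nonzero vector $d^q$ with $|d^q|\le1$. It must guarantee that

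$$\text{no }t^\circ\text{ with }|t^\circ|_\infty\le\Gamma\text{ satisfies }\langle d^q,t^q-t^\circ\rangle\ge\delta\text{ for all }q\le n.\tag{5}$$

The routine $\mathrm{Search}(H)$ runs such a rule and answers as follows.

- If $t^q\notin H$, then $d^q$ is the outward unit normal of a violated inequality of $H$.
- If $t^q\in H$, it queries $w=x+Ut^q$ and computes $c=U^\top\tilde g(w)$. Then $d^q$ is $c/|c|$ rounded toward zero to $O(D)$ binary digits, with error at most $\delta/(3\Gamma\sqrt D)$ in norm. If $c=0$, it takes $d^q=e_1$.

It returns the queried point with the smallest $\tilde f$, if there is one. We consider two rules.

**Relaxation rule.** Let $t^1=0$ and $t^{q+1}=t^q-\delta d^q$. If $\langle d^q,t^q-t^\circ\rangle\ge\delta$, the squared distance to $t^\circ$ falls by at least $\delta^2$, as in the perceptron argument. So (5) holds with $n=\lfloor D\Gamma^2/\delta^2\rfloor+1=O(D^5400^D)$. This rule stores $O(D)$ numbers of $O(D)$ bits.

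**Ellipsoid rule.** We use the finite precision central-cut ellipsoid method (Grötschel et al., 1988, Theorem 3.2.1). Started from a ball of radius $\Lambda$, it produces an ellipsoid of volume at most $\tau$ containing all points of the ball that satisfy all the cuts. Its running time is polynomial in $D$, $\log\Lambda$, $\log(1/\tau)$ and the bit length of the cuts, and its centers are rounded to polynomially many binary digits.

Take $\Lambda=2D\Gamma$ and $\tau=(\delta/D)^D$, which is less than the volume of a ball of radius $\delta$. If some $t^\circ$ violated (5), the ball $B(t^\circ,\delta)$ would satisfy every cut, a contradiction. So (5) holds with $n=\mathrm{poly}(D)$ and $\mathrm{poly}(D)$ bits.

## 4. Convergence Analysis

We first show that the frame is accurate despite rounding. We then bound the number of rounds and their cost.

### 4.1 Assumptions

- **H1:** The risk is convex and $G$-Lipschitz on $\mathbb R^D$, and $G$ is known.
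- **H2:** The oracle returns the same subgradient whenever it is queried at the same point.

H2 holds for any deterministic implementation of the oracle. It places no restriction on which subgradient is chosen.

### 4.2 Main Results

**Lemma 1** *At a regular state, $B(0,\rho)\subseteq\Omega\subseteq B(0,4)$. Let $|u|_1\le8\cdot10^D$. If $u$ is short, then $\|u\|\le1$. If $u$ is long with cut $g$, then $\langle g,u\rangle>0$, $\|u\|\ge1/2$, and*

$$|\langle g,z\rangle|\le2\langle g,u\rangle\,\|z\|\quad\text{for all }z.$$

**Proof** Since $f(w)\ge|w|^2/2-|w|$, the set $\{f\le2\}$ lies in $B(0,4)$, and hence so does $\Omega$. The other inclusion holds because $f$ is $6$-Lipschitz on $B(0,5)$. Short vectors lie in $\Omega$ because $f\le\tilde f$.

Let $u$ be long, and let $\pm$ be the sign that defines its cut. For $z\in\Omega$, inequality (2) gives

$$f(x\pm z)>\ell+\langle g,z-u\rangle-\eta.$$

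Taking $z=0$ yields $\langle g,u\rangle>8\rho-\eta\ge\eta$. For general $z\in\Omega$ we get $\langle g,z\rangle<\langle g,u\rangle+\eta\le2\langle g,u\rangle$. Symmetry and homogeneity give the stated inequality, and $z=u$ gives $\|u\|\ge1/2$. ■

To control rounding, we compare $S_i$ with a linear map built from the same data. Let $P_0$ be the identity. For $k=i^-$ and any real vector $y$ whose first $i$ entries vanish, let

$$P_iy=P_k\Big(y-\sum_{k<m\le i}\xi_m(P_ky)\,y_m\Big).$$

Put $\eta_i=i\,10^iD\sigma/\rho$, so that $\eta_i\le W\sigma=\eta$.

**Lemma 2** *At a regular state, every step $i$ of the construction is well defined, $1/W\le r_i\le4$, and*

$$\frac1{4r_i}\le\max_{j\ge i}\|S_{i-1}e_j\|\le\frac1{r_i},\qquad |\gamma_i(z)|\le4r_i\|z\|.\tag{6}$$

*Moreover, with $k=i^-$, the following hold on the domains of $P_i$ and $S_i$:*

*(a) $|\xi_i(P_ky)|\le8|y|_1$ and $|\xi_i(S_ky)|\le9|y|_1$.*

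*(b) $|y_i|_1\le10^{i-k-1}$, the vector $y'$ in (4) has $|y'|_1\le10^{i-k}|y|_1$, and $|P_iy|_1,|S_iy|_1\le10^i|y|_1$.*

*(c) $\|S_iy-P_iy\|\le\eta_i$.*

**Proof** Assume the statement for all smaller indices. The vectors $S_{i-1}e_j$ have an entry equal to $1$ and $\ell_1$ norm at most $10^D$. A passing scale is therefore at most $4$, only scales up to $8$ are tested, and Lemma 1 applies to every test. Small enough scales pass, so $r_i$ exists.

Since $r_i$ passes and $2r_iv_i$ is long, Lemma 1 gives $\langle g_i,v_i\rangle>0$ and (6). As $\|z\|\le|z|_1/\rho$, we get $r_i\ge\rho/(4\cdot10^D)\ge1/W$.

For $k<m\le i$ we have $\|v_m\|\le1/r_m$. Since $v_m=S_ky_m$, we also have

$$\|v_m-P_ky_m\|\le\eta.\tag{7}$$

Equations (3) and (6) give $|\xi_m(z)|/r_m\le4\big(\|z\|+\sum_{k<l<m}|\xi_l(z)|/r_l\big)$. By induction on $m$,

$$\sum_{k<m\le i}\frac{|\xi_m(z)|}{r_m}\le(5^{i-k}-1)\|z\|.\tag{8}$$

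(a) Let $j>i$. By (7) and by (a) for smaller indices, the vector

$$P_ke_j-\sum_{k<m<i}\xi_m(P_ke_j)\,v_m$$

is within $8D\eta$ of $P_{i-1}e_j$, hence within $9D\eta$ of $S_{i-1}e_j$. Applying $\gamma_i$ and (6) gives $|\xi_i(P_ke_j)|\le4+144D\eta\le8$. Linearity gives the first bound. For admissible $y$, (8) gives $|\xi_i(S_ky-P_ky)|\le4\cdot5^D\eta\le1\le|y|_1$, which proves the second.

(b) If $i=k+1$, then $y_i=e_i$. Otherwise $y_i$ is the vector $y'$ that arises in $S_{i-1}e_i$, and the bound on $|y_i|_1$ follows from (b) for $i-1$. Truncation does not increase the $\ell_1$ norm, so (a) gives

$$|y'|_1\le\Big(1+9\sum_{k<m\le i}10^{m-k-1}\Big)|y|_1=10^{i-k}|y|_1.$$

The same bound holds for the argument of $P_k$ in the definition of $P_i$. The bounds for $S_k$ and $P_k$ complete the proof of (b).

(c) Let $h$ be the truncation error in (4). It is supported on $k+1,\dots,i$, and $|h|_1\le D\sigma$. We have

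$$S_iy-P_iy=(S_ky'-P_ky')+P_kh-\sum_{k<m\le i}\xi_m(S_ky-P_ky)\,P_ky_m.$$

By (7), $\|P_ky_m\|\le2/r_m$. With (8), the norm of the right side is at most

$$\eta_k+10^kD\sigma/\rho+2(5^{i-k}-1)\eta_k\le10^{i-k}\eta_k+10^kD\sigma/\rho\le\eta_i.\qquad■$$

The next lemma shows that the quality of the frame does not depend on the accuracy.

**Lemma 3** *At a regular state, $5^{-D}|t|_\infty\le\|Ut\|\le|t|_1$ for all $t$.*

**Proof** The upper bound holds because the columns of $U$ lie in $\Omega$.

For the lower bound, we first show that $\gamma_m(v_j)$ is tiny when $m<j$. Let $k=m^-$ and $i=\min\{j-1,k+M\}$. Unwinding (4) shows that $v_j=S_iy$, where $y$ is $v_j$ with its first $i$ entries erased. Thus $|y|_1\le10^D$, and $y=e_j$ if $j\le k+M$. By Lemma 2 and (7),

$$v_j=P_ky-\sum_{k<l\le i}\xi_l(P_ky)\,v_l+h,\qquad\|h\|\le9D\eta\,|y|_1.$$

By (3) and $\gamma_m(v_m)=1$, the form $\gamma_m$ vanishes on $P_ky-\sum_{k<l\le m}\xi_l(P_ky)v_l$. Therefore

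$$|\gamma_m(v_j)|\le|y|_1X_i,\qquad\text{where }X_i=144D\eta+8\sum_{m<l\le i}|\gamma_m(v_l)|.$$

For $j$ in the block of $m$, this reads $|\gamma_m(v_j)|\le X_{j-1}$, so $X_j\le9X_{j-1}$. Since $X_m=144D\eta$, we obtain for every $j>m$

$$|\gamma_m(v_j)|\le144D\cdot90^D\eta\le W\eta.$$

Now let $T_{mj}=\gamma_m(r_jv_j)/r_m$. The matrix $T$ has unit diagonal, and its entries are at most $4$ in absolute value by (6). Above the diagonal they are at most $4W^2\eta=4/W\le5^{-D}/D$. Also $|(Tt)_m|=|\gamma_m(Ut)|/r_m\le4\|Ut\|$. Hence

$$|t_m|\le4\|Ut\|+5^{-D}|t|_\infty+4\sum_{j<m}|t_j|.$$

Induction on $m$ gives $|t|_\infty\le5^{D-1}\big(4\|Ut\|+5^{-D}|t|_\infty\big)$, which rearranges to the claim. ■

**Lemma 4** *Let the state be regular, and let $H$ be one of the boxes. Suppose that $|t^\circ|_\infty\le\Gamma$, that $B(t^\circ,2\delta)\subseteq H$, and that $f(x+Ut)\le\mu$ on this ball. Then $\mathrm{Search}(H)$ returns a point $z$ with $\tilde f(z)\le\mu+\eta$.*

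**Proof** Suppose it does not. If $t^q\notin H$, then $\langle d^q,t^q-t^\circ\rangle\ge2\delta$.

If $t^q\in H$, then $\tilde f(x+Ut^q)>\mu+\eta$. Any two points of $x+UH_0$ are within $\ell_1$ distance $16D^{3/2}\Gamma\le W-1$. So (2) gives $\langle c,t-t^q\rangle<0$ for every $t$ in the ball. Hence $c\ne0$ and $\langle c/|c|,t^q-t^\circ\rangle>2\delta$. Since $|t^q-t^\circ|\le3\Gamma\sqrt D$, rounding $c/|c|$ to $d^q$ loses at most $\delta$.

Thus $\langle d^q,t^q-t^\circ\rangle\ge\delta$ for every $q$, contradicting (5). ■

**Lemma 5** *Algorithm 1 stops within $6L+11$ rounds, all of which start from a regular state. It returns $z$ with $f(z)-f^*\le gap\le2^{-L}$. The sets $\Omega$ and $\Omega'$ of consecutive states satisfy $\Omega'\supseteq\Omega/2$.*

**Proof** We first analyze one round from a regular state. Write $w^*=x+Ut^*$. By Lemma 3, if $|t-t^\circ|\le2\delta$, then $\omega=4U(t-t^\circ)$ lies in $\Omega$.

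*A distant minimizer forces a centering step.* Suppose that $|t^*|_\infty>\Gamma$, and let $t^\circ=\Gamma t^*/(2|t^*|_\infty)$. The ball $B(t^\circ,2\delta)$ lies in some $H_j^\pm$. The point $w^\circ=x+2Ut^\circ$ lies between $x$ and $w^*$, so $f(w^\circ)\le f(x)$. On the ball,

$$x+Ut=\tfrac12w^\circ+\tfrac14x+\tfrac14(x+\omega),$$

so $f(x+Ut)\le\ell-6\rho$. By Lemma 4, the round is a centering step.

*Descent steps lower the level.* In a descent step we therefore have $|t^*|_\infty\le\Gamma$. Take $t^\circ=\frac34t^*$. On $B(t^\circ,2\delta)\subseteq H_0$ we have $x+Ut=\frac34w^*+\frac14(x+\omega)$, so $f(x+Ut)\le f^*+(\ell-f^*)/4$. Since $\eta\le(\ell-f^*)/4$, Lemma 4 gives $\tilde f(z)\le(f^*+\ell)/2$. Consequently

$$f(z)-f^*\le gap\le\ell-f^*,\qquad \ell'-f^*\le\tfrac34(\ell-f^*).\tag{9}$$

*Both steps keep half of $\Omega$.* In both cases $x'=(x+z)/2$ and $(\ell+f(z))/2\le\ell'\le\ell$. Convexity gives $f(x'\pm\omega/2)\le\ell'$ for all $\omega\in\Omega$, that is, $\Omega'\supseteq\Omega/2$. It also gives $\ell'-f(x')\ge(\ell-f(x))/2$.

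*Centering steps enlarge $\Omega$.* Let $\Delta$ be the maximum of $|\det(\omega_1,\dots,\omega_D)|$ over vectors in $\Omega$. Every step gives $\Delta'\ge2^{-D}\Delta$. In a centering step, $\Omega'$ also contains $(z-x)/2$, and Lemma 3 gives $\|z-x\|\ge5^{-D}\Gamma/4=D4^D$. When $z-x$ is expanded in a maximizing basis, some coefficient is therefore at least $4^D$ in absolute value. Replace the corresponding basis vector by $z-x$ and halve all the vectors. This shows that $\Delta'\ge2^D\Delta$.

*Counting rounds.* Initially $\ell-f(x)=2$, so the first $6L+11$ rounds start from regular states. The initial $\Omega$ contains the unit ball, so $\Delta\ge1$ at the start. By Hadamard's inequality, $\Delta\le4^D$ throughout. Centering steps thus outnumber descent steps by at most two.

If $6L+11$ rounds passed without stopping, at least $3L+5$ of them would be descent steps. By (9), the last of these would have $gap\le\frac52(\frac34)^{3L+4}<2^{-L}$, a contradiction. ■

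Finding the scales $r_i$ afresh in every round would add a factor that grows with $L$. The warm start avoids this.

**Lemma 6** *Over the whole run, building the frames takes $O(D^4L)$ evaluations and $O(D^4L)$ further oracle calls.*

**Proof** For $j>i$ and $k=i^-$, we have $P_ie_j=P_{i-1}e_j-\xi_i(P_ke_j)P_ky_i$. Lemma 2 and (7) give $\|S_ie_j\|\le9/r_i+10\eta\le10/r_i$. By (6), $r_{i+1}\ge r_i/40$.

Let primes denote the next round, and fix $i$. In the original coordinates, the spaces $\operatorname{span}(v_i,\dots,v_D)$ and $\operatorname{span}(v'_1,\dots,v'_i)$ share a nonzero vector $z$, because their dimensions sum to $D+1$.

Up to a permutation, $[v_1,\dots,v_D]$ is unit triangular with entries at most $10^D$. The coefficients of $z$ in this basis are therefore at most $2^{O(D^2)}|z|_1$. Since $\|v_j\|\le40^D/r_i$ for $j\ge i$,

$$\|z\|\le2^{O(D^2)}|z|_1/r_i.$$

On the other hand, $z=U't$ with $t$ supported on $1,\dots,i$, and $r'_j\le40^Dr'_i$ for $j\le i$. Lemmas 2, 3 and 5 give

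$$|z|_1\le D\,400^Dr'_i\,|t|_\infty\le D\,2000^Dr'_i\,\|z\|'\le2D\,2000^Dr'_i\,\|z\|.$$

Together these show that $\log_2r_i$ falls by at most $O(D^2)$ per round. It stays in $[-\log_2W,2]$, so its total variation over the run is $O(D^2L)$.

In each round, step $i$ tries at most two more scales than the absolute change in $\log_2r_i$. Each trial takes at most $D$ evaluations and $D$ tests. Completing the record takes $O(D)$ more evaluations per step, with $g_i$ held in a spare vector. Summing over $i$ and over the rounds proves the claim. ■

**Lemma 7** *With block size $M$ and a search rule of length $n$, Algorithm 1 makes*

$$O\big((D^2n+D^4)\,M\,5^{\lceil D/M\rceil}L\big)$$

*oracle calls. Including workspace, it uses $O(MD(L+D))$ bits with the relaxation rule, and $\mathrm{poly}(D)$ more bits with the ellipsoid rule.*

**Proof** A round runs at most $2D+1$ searches. Each search step takes at most $2D$ evaluations and one more oracle call. Proposition 1 and Lemmas 5 and 6 give the count.

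Every evaluation starts from a coordinate vector. By Lemma 2(b), each argument passed to $\mathrm{Eval}(i,\cdot)$ is then a grid vector with $\ell_1$ norm at most $10^{D-i}$. Cuts are grid vectors with entries at most $W$, and each accumulator is a sum of at most $D$ cuts. The entries of these vectors, their inner products and the scales all have $O(\log W)$ bits.

The triangular system (3) is solved exactly, for one argument at a time. This involves $O(M)$ rationals of $O(M\log W)$ bits, which fits in $O(MD\log W)$ bits.

Algorithm 1 itself keeps $O(1)$ further vectors and counters. The point $x$ stays in $B(0,4)$, and its increments $Ut/2$ lie on a fixed dyadic grid. Its entries thus need $O(\log W)$ bits plus the precision of the search rule. The level $\ell$ gains at most one bit per round. ■

**Theorem 1** *Under H1 and H2, a deterministic algorithm finds an $\varepsilon$-solution of Problem (1) with*

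$$O\big(D^7\,2000^D\,L\big)=2^{O(D)}L$$

*oracle calls, while storing $O(D)$ numbers of $O(L+\log D)$ bits each.*

**Proof** If $L\ge D$, run Algorithm 1 with $M=1$ and the relaxation rule, and apply Lemmas 5 and 7.

If $L<D$, the rounded subgradient method suffices. Put $\theta=2^{-L}$ and $w_1=0$, and let $w_{q+1}=w_q-(\theta/64)a_q$. Here $a_q$ is a subgradient of $f$ at $w_q$, rounded to $O(L+\log D)$ bits with error at most $\theta/4$ in norm.

As long as $|w_q-w^*|\le1$ and $f(w_q)-f^*>\theta/2$, we have $|a_q|\le4$ and $\langle a_q,w_q-w^*\rangle\ge\theta/4$. The squared distance to $w^*$ then falls by at least $\theta^2/256$. So one of the first $256\cdot4^L+1=O(4^D)$ iterates has error at most $\theta/2$. Return the best iterate, comparing values rounded up to multiples of $\theta/2$. ■

For $L\ge\max\{2,\log_2D\}$, this memory is optimal up to an absolute constant, by a counting argument as in Woodworth and Srebro (2019). For the linear risks $R(w)=-\langle a,w\rangle$ with $|a|\le1$, we have $f(w)-f^*=|w-a|^2/2$. Comparing volumes, at least $2^{D(L-1)/2}$ different outputs are needed. Merely holding the answer therefore takes $D(L-1)/2$ bits.

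### 4.3 Extension of Results to Variants

Larger blocks and the ellipsoid rule reduce the dependence on $D$.

**Theorem 2** *Under H1 and H2, for every $1\le M\le D$, a deterministic algorithm finds an $\varepsilon$-solution of Problem (1) with $5^{D/M}\mathrm{poly}(D)\,L$ oracle calls and $O(MDL)+\mathrm{poly}(D)$ bits. The polynomials depend on neither $M$ nor $\varepsilon$.*

**Proof** Apply Lemmas 5 and 7 with the ellipsoid rule, for which $n=\mathrm{poly}(D)$. ■

For $D\ge2$, the choice $M=\lceil D/\log_2D\rceil$ gives $\mathrm{poly}(D)\,L$ calls and $O(D^2L/\log D)+\mathrm{poly}(D)$ bits. At high accuracy, polynomial oracle complexity is thus possible with asymptotically less than the $D^2L$ bits of a full matrix. The bound of Blanchard et al. (2023) is polynomial only for a bounded number of blocks.

The regularizer is not essential to either theorem.

**Corollary 1** *Let $F:\mathbb R^D\to\mathbb R$ be convex and $1$-Lipschitz, with an oracle satisfying H2, and let $0<\varepsilon\le1/2$. The bounds of Theorems 1 and 2 hold for minimizing $F$ over the unit ball to accuracy $\varepsilon$, with $L=O(\log(1/\varepsilon))$.*

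**Proof** Take $R(w)=F(w)+\max\{0,|w|-1\}$, $G=2$ and $\lambda=\varepsilon$. Let $z$ be an $\varepsilon/2$-solution of (1), and let $\bar z$ be its projection on the unit ball. Then

$$F(\bar z)\le R(z)\le f(z)\le f^*+\varepsilon/2\le\min_{|w|\le1}F(w)+\varepsilon.\qquad■$$

The problem in Corollary 1 requires $\Omega(\log(1/\varepsilon))$ calls already in dimension one, even with unlimited memory (Nemirovski and Yudin, 1983). The linear dependence on $L$ in both theorems is therefore optimal.

## 5. Conclusion

A constant number of stored vectors is enough for linear convergence on every convex Lipschitz regularized risk. In fixed dimension this replaces the $O(1/\lambda\varepsilon)$ bound of Do and Artières, and the $\log^D(1/\varepsilon)$ bound of recursive cutting planes, by the optimal order $\log(1/\varepsilon)$. The method keeps a short record from which a full bundle can be regenerated, and it uses aggregated planes as reversible workspace.

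The price is a factor exponential in $D/M$, and we do not know whether it is necessary. We also do not know whether H2 can be dropped, since the regeneration depends on exactly repeated answers. Non-convex risks are not addressed here.
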